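# Limits of Robust Mass Transportation via Local Density Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local density feedback stabilizes a target density by making deterministic agents imitate a diffusion. We ask how many derivatives of the density a smooth static feedback must use if stability is to survive small errors in the input vector fields. Here stability means exponential decay of the linearized closed loop in weighted $L^2$, uniformly over $C^1$-small errors. For underactuated linear systems, no finite number is enough, under an integrability condition on the drift and the gains. The obstruction extends to a class of nonlinear systems whose input fields have a first integral. For underactuated systems on a closed manifold with independent, bracket-generating input fields, the answer is exactly two. Gradient feedback always fails, while an added dispersive term gives robust stability, which also holds semiglobally for the nonlinear closed loop under errors small in a higher norm. For controllable linear systems with assignable Gaussian targets, a nonlocal resolvent filter restores robustness, and we find the sharp relation between its width, a constant actuator error and the overshoot.

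## 1. Introduction

An ensemble of deterministic agents can be made to behave like a diffusion. Each agent adds to its input a term proportional to $\nabla\ln\rho$, where $\rho$ is the density of the ensemble, and the continuity equation becomes a Fokker-Planck-Kolmogorov equation. This idea underlies several controllers for fully actuated swarms [2, 3]. Wu, Lin and Feng [1] carry it to underactuated systems with drift by matching the closed loop to a stochastic port-Hamiltonian model. For controllable linear systems they obtain exponential decay of the KL-divergence. Robustness is one of their main reasons for preferring this design to optimal transport, but their theorems assume an exact model.

Underactuation makes that assumption delicate. If a gradient feedback is designed for the input matrix $B$ and the true matrix is $\tilde B$, the imitated diffusion matrix is the symmetric part of $\tilde BB^\top$. It has a negative eigenvalue as soon as ${\rm Im}\,\tilde B\not\subset{\rm Im}\,B$. An arbitrarily small misalignment thus puts a backward heat equation into the loop.

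This paper asks whether any local feedback can do better. A sign argument cannot settle the question, because feedback of even order produces dispersion, which can overcome backward diffusion. The deciding issue is whether dispersion can carry waves away from the directions that the actuators do not see. A first integral of the input fields traps these waves. Lie brackets allow them to escape.

The closest work is by Emerick, Chhatoi and Bamieh [4]. They model local controllers as differential operators and ask for the least order that achieves a given behavior. For fully actuated agents with an exact model, they show that order one gives exponential stability in $L^p$ and order zero does not. Robustness to density estimation errors is proved in [3], again under full actuation. Nonholonomic agents with an exact model are stabilized through hypoelliptic diffusions in [5, 6]. Ambrose and Wright [7] proved that dispersion can dominate backward diffusion for equations of KdV type on the circle. Our positive result uses that mechanism in phase space. Other borrowed techniques are credited where they appear.

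We make three contributions. All concern smooth static feedback, with robustness understood as in Definition 1.

1. We prove that no local feedback of any order is robustly stabilizing when the input fields have a first integral, under Assumptions H1 and H2 below. This covers underactuated linear systems with integrable drift and gains, whether or not the target is Gaussian. With a single input, a feedback of effective order $k\ge1$ is well posed for at most $k$ actuator directions.
2. On closed manifolds with independent, bracket-generating input fields, we construct a robustly stabilizing feedback of order two for every smooth positive target. Under underactuation this order is the least possible.
3. For the linear Gaussian controller of [1] with a resolvent filter of width $\sigma$, the logarithm of the worst overshoot under constant errors of small size $\epsilon$ is of exact order $\epsilon^{2+1/\nu}/\sigma^2$. Here $\nu+1\ge2$ is the controllability index.

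Section 2 formulates the problem. Sections 3 and 4 contain the obstruction and the construction. Section 5 treats linear systems, and Section 6 revisits the examples of [1].

*Notations*: The target density is $\pi$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. A function $h$ has mean zero if $\langle h,1\rangle=0$. A vector field $Y$ acts on functions by $Yh=dh(Y)$. Its formal adjoint is $Y^*=-Y-{\rm div}_\pi Y$, where ${\rm div}_\pi Y=\pi^{-1}{\rm div}(\pi Y)$. We set $\Lambda h=-{\rm div}_\pi\nabla h$ and write $\|\cdot\|_s$ for the $H^s$ norm. Positive constants $c,C$ may change from line to line.

## 2. Problem formulation

The state space $\mathcal X$ is $\mathbb R^n$ or a closed connected Riemannian manifold of dimension $n$. Each agent obeys
$$\dot x=f(x)+g(x)u,\qquad u\in\mathbb R^m,\tag{1}$$
where $f$ and $g=[g_1,\dots,g_m]$ are smooth and the $g_i$ are linearly independent at every point. The target $\pi$ is a smooth positive probability density.

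A *local feedback of order $k$* is a law
$$u=U[\rho](x)=U\big(x,\rho(x),\nabla\rho(x),\dots,\nabla^k\rho(x)\big),\tag{2}$$
with $U$ smooth near the jets of $\pi$, for which $\pi$ is stationary. Thus $u_*=U[\pi]$ and $V=f+gu_*$ satisfy ${\rm div}_\pi V=0$. The linearization
$$\mathcal Kh=\frac{d}{d\eta}U[\pi(1+\eta h)]\Big|_{\eta=0}=\sum_{|\alpha|\le k}K_\alpha(x)\partial^\alpha h$$
is an $\mathbb R^m$-valued differential operator. We call its actual order the *effective order* of the feedback, taken to be zero if $\mathcal K=0$. The controllers of [1] have effective order one.

Suppose that the true input fields are $\tilde g=g+\Delta$. To keep the target stationary, we take the true plant to be
$$\dot x=V(x)+\tilde g(x)\big(u-u_*(x)\big).\tag{3}$$
This is (1) with $(f,g)$ perturbed by $(-\Delta u_*,\Delta)$. Writing $\rho=\pi(1+h)$ and linearizing the continuity equation gives the *loop*
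$$\partial_th=L_\Delta h,\qquad L_\Delta=-V+\sum_i\tilde g_i^*\mathcal K_i.\tag{4}$$
A solution of (4) is a weakly continuous curve in $L^2(\pi)$ such that
$$\langle h(t),\Psi(t)\rangle-\langle h_0,\Psi(0)\rangle=\int_0^t\langle h,\partial_t\Psi+L_\Delta^*\Psi\rangle\,dt'\tag{5}$$
for all smooth compactly supported $\Psi$. Uniqueness is not assumed.

**Definition 1.** The loop is *$(M,T)$-bounded* if every mean-zero $h_0\in C_c^\infty$ has a solution with $\|h(t)\|\le M\|h_0\|$ on $[0,T]$. It is *well posed* if this holds for some $M,T>0$, and *ill posed* otherwise. The feedback is *robustly stabilizing* if there are $\epsilon,M,\lambda>0$ such that, for every $\Delta\in C_c^\infty$ with $\|\Delta\|_{C^1}\le\epsilon$, every such $h_0$ has a solution with
$$\|h(t)\|\le Me^{-\lambda t}\|h_0\|,\qquad t\ge0.$$

We study the following question.

> *Given the system (1) and the target $\pi$, what is the least order of a robustly stabilizing local feedback?*

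Definition 1 is the linearized form of the KL estimate in [1, Corollary 1]. The next proposition, proved in the Appendix, shows that our negative results also exclude that nonlinear estimate for regular solutions.

**Proposition 1.** *Fix a feedback of order $k$, a smooth $\Delta$, and a bounded function $M(t)\ge0$ on $[0,T]$. Let $h_0\in C_c^\infty$ have mean zero. Suppose that for all small $\eta>0$ the continuity equation of (2)-(3) has a classical solution by probability densities $\rho^\eta_t$, with $\rho_0^\eta=\pi(1+\eta h_0)$ and*
$${\rm KL}(\rho_t^\eta\|\pi)\le M(t)^2\,{\rm KL}(\rho_0^\eta\|\pi).$$
*Suppose also that $\rho_t^\eta$ is bounded in $C^{2k+1}_{\rm loc}$, uniformly in $t$ and $\eta$. Then (4) has a solution with $\|h(t)\|\le M(t)\|h_0\|$ on $[0,T]$.*

## 3. An obstruction to robust local feedback

### 3.1. Input fields with a first integral

In this section $m<n$, and $k$ denotes the effective order. We use two assumptions.

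**Assumption H1.** There is a smooth function $y$ with $g_iy=0$ for all $i$ and $dy\ne0$ on a dense set. If $\mathcal X$ is closed, then $n\ge3$.

**Assumption H2.** The function $|V|+|g|\,|dy|^k\sum_{|\alpha|=k}|K_\alpha|$ is $\pi$-integrable. The factor $|dy|^k$ is omitted when $k=0$.

- Assumption H1 says that some output is not driven directly by the input. A position coordinate of a force-controlled particle is an example.
- Assumption H2 rules out flux through infinity. It is automatic on a closed manifold. On $\mathbb R^n$ it holds when $\pi$ has all moments and the data grow polynomially.

**Theorem 1.** *Let $m<n$, and consider a local feedback of effective order $k$.*

1. *If $k$ is odd, there are $\Delta\in C_c^\infty$, arbitrarily small in any given $C^\ell$ norm, for which the loop is ill posed.*
2. *If $k\ge2$ is even and H1, H2 hold, then for all $\epsilon,M,T>0$ there is $\Delta\in C_c^\infty$ with $\|\Delta\|_{C^1}\le\epsilon$ for which the loop is not $(M,T)$-bounded.*
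3. *If $k=0$, H2 holds, and the loop with $\Delta=0$ is well posed, then all its solutions satisfy $\|h(t)\|\ge\|h_0\|_{L^1(\pi)}$.*

*In particular, under H1 and H2 no local feedback is robustly stabilizing.*

Part 2 is the main assertion. Part 1 is a high-frequency argument of Lax-Mizohata type [8]. Part 3 adapts [4, Proposition 17] to our setting.

### 3.2. Proof of Theorem 1

Let $\kappa(x,\xi)=\sum_{|\alpha|=k}K_\alpha(x)\xi^\alpha$. For a vector field $Y$ with local flow $\phi_\tau$, let
$$\mathcal J_\tau(x)=\exp\int_0^\tau({\rm div}_\pi Y)(\phi_tx)\,dt$$
be the Jacobian of $\phi_\tau$ with respect to $\pi$. It is defined on the open domain $D_\tau$ of $\phi_\tau$. In Steps 1 and 2, $\tilde g$ is any smooth matrix for which the loop is $(M,T)$-bounded.

*Step 1: duality.* Let $\Psi$ be smooth, complex valued and compactly supported, and put $E={\rm supp}\,\Psi(0)$. We claim that for $t\le T$,
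$$\big(1-\pi(E)^{1/2}\big)\|\Psi(0)\|\le M\Big(\|\Psi(t)\|+\int_0^t\|\partial_t\Psi+L_\Delta^*\Psi\|\,dt'\Big).\tag{6}$$
Since $L_\Delta$ is real, the bound $M$ also holds for complex data. By (5), the right side of (6) bounds $|\langle h_0,\Psi(0)\rangle|$ for all mean-zero $h_0\in C_c^\infty$ of unit norm. By density it bounds $\|\Psi(0)-\langle\Psi(0),1\rangle\|$. Finally, $|\langle\Psi(0),1\rangle|\le\pi(E)^{1/2}\|\Psi(0)\|$.

*Step 2: oscillating test functions.* We have $L_\Delta^*=V+\sum_j\mathcal K_j^*\tilde g_j$. For a smooth real phase $\tilde y$ and $\varphi\in C_c^\infty$, as $N\to\infty$,
$$\mathcal K_j^*(e^{iN\tilde y}\varphi)=e^{iN\tilde y}\big((-iN)^k\kappa_j(x,d\tilde y)\varphi+O(N^{k-1})\big).\tag{7}$$

Suppose that $k$ is odd. We claim that
$$\mu(x,\xi):=(-1)^{(k-1)/2}\kappa(x,\xi)\cdot\tilde g(x)^\top\xi\le0\quad\text{for all }(x,\xi).\tag{8}$$
Otherwise choose $\tilde y$ and a nonzero $\varphi$ with small support $E$, such that $\mu=\mu(x,d\tilde y)>0$ on $E$. Take $\Psi=e^{iN\tilde y}e^{-N^{k+1}t\mu}\varphi$ for $0\le t\le\tau N^{-k-1}$. By (7) the integrand in (6) is $O(N^k)$, so the integral tends to zero. Hence $(1-\pi(E)^{1/2})\|\varphi\|\le M\|e^{-\tau\mu}\varphi\|$, which fails for large $\tau$.

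Suppose next that $k\ge2$ is even and that $\tilde g_j\tilde y=0$ for all $j$. Set
$$w=(-1)^{k/2}\kappa(x,d\tilde y),\qquad Y=\tilde gw.$$
We claim that
$$\mathcal J_\tau(x)\ge M^{-2}\quad\text{for all }\tau\ge0\text{ and }x\in D_\tau.\tag{9}$$
Let $\varphi\in C_c^\infty(D_\tau)$ and take $\Psi=e^{iN\tilde y}\,\varphi\circ\phi_{N^kt}^{-1}$ for $0\le t\le\tau N^{-k}$. The fields $\tilde g_j$ do not differentiate the phase. By (7), the terms of size $N^k$ in $\partial_t\Psi+L_\Delta^*\Psi$ therefore cancel. What remains, including $V\Psi$, is $O(N^{k-1})$. Letting $N\to\infty$ in (6) gives
$$\big(1-\pi(E)^{1/2}\big)^2\int\varphi^2d\pi\le M^2\int\varphi^2\mathcal J_\tau\,d\pi.$$
Shrinking $E$ to $x$ proves (9).

If $k=0$, then $L_\Delta^*$ is the vector field $Y=V+\tilde g\kappa$. The test function $\Psi=\varphi\circ\phi_t^{-1}$ gives (9) for $\tau\le T$. Iterating, $\mathcal J_\tau\ge M^{-2\lceil\tau/T\rceil}$ for all $\tau$.

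*Step 3: recurrence.* Suppose that $|Y|\in L^1(\pi)$ and that $\mathcal J_\tau\ge c>0$ for $\tau\le\tau_0$. A change of variables gives
$$\int_0^{\tau_0}\!\!\int_{D_\tau}|Y\circ\phi_\tau|\,d\pi\,d\tau\le\frac{\tau_0}{c}\int|Y|\,d\pi<\infty.$$
So almost every orbit has finite length up to time $\tau_0$ and cannot escape by then.

If (9) holds, almost every orbit thus exists for all positive times, and $\pi(\phi_j(E))\ge M^{-2}\pi(E)$ for all measurable $E$ and integers $j\ge0$. The set of points of $E$ that never return to $E$ under $\phi_1$ has pairwise disjoint images, so it is null. Letting $E$ run through a countable base shows that almost every point is recurrent. Moreover $\int\mathcal J_j\,d\pi\le1$, so Fatou's lemma gives $\liminf_j\mathcal J_j<\infty$ almost everywhere.

*Step 4: parts 1 and 3.* Let $k$ be odd. Choose $x_0$ with $\kappa(x_0,\cdot)\not\equiv0$, and $\xi_0\ne0$ with $g(x_0)^\top\xi_0=0$. There are $\xi$ arbitrarily near $\xi_0$ with $\kappa(x_0,\xi)\ne0$. Since $g(x_0)^\top\xi$ is small, we can choose $\Delta$, a small matrix times a fixed cutoff, so that $\tilde g(x_0)^\top\xi$ is a positive multiple of $(-1)^{(k-1)/2}\kappa(x_0,\xi)$. This violates (8), whatever $M$ and $T$ are.

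Let $k=0$ and $\Delta=0$. By Step 3, $D_t$ has full measure. For $\varphi\in C_c^\infty(D_t)$ with $|\varphi|\le1$, (5) gives
$$\langle h_0,\varphi\rangle=\langle h(t),\varphi\circ\phi_t^{-1}\rangle\le\|h(t)\|.$$
Taking the supremum over $\varphi$ proves part 3.

*Step 5: part 2.* Suppose that the loop is $(M,T)$-bounded for all $\Delta\in C_c^\infty$ with $\|\Delta\|_{C^1}\le\epsilon$. We perturb $g$ twice.

The first perturbation tilts the level sets of $y$. By H1 there is $x_0$ with $dy(x_0)\ne0$ and $\kappa(x_0,\cdot)\not\equiv0$. Choose $\xi$ near $dy(x_0)$ with $\kappa(x_0,\xi)\ne0$. Cutting off a linear map near the identity gives a compactly supported diffeomorphism $\psi$, $C^2$-close to the identity, with $\psi(x_0)=x_0$ and $d(y\circ\psi)(x_0)=\xi$. Put $\tilde y=y\circ\psi$, and let $\tilde g$ be the pullback of $g$ by $\psi$. Then $\tilde g_j\tilde y=0$, and we may assume $\|\tilde g-g\|_{C^1}\le\epsilon/2$.

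Define $w$ and $Y$ as in Step 2. Near $x_0$, none of $w$, $Y$ and $d\tilde y$ vanishes. By H2 and Step 3, this neighborhood contains a recurrent point $x_1$ with $\liminf_j\mathcal J_j(x_1)<\infty$.

If $\mathcal X=\mathbb R^2$, then $m=1$, and the orbit of $x_1$ is periodic by Poincaré-Bendixson theory. It is then a closed orbit of $\tilde g_1$ and encloses a zero of $\tilde g_1$, which is impossible. So let $n\ge3$.

The second perturbation compresses volume along the orbit of $x_1$ without moving the orbit, in the manner of Franks' lemma [9]. Take flow-box coordinates $z\in(-2b,2b)^n$ centered at $x_1$, inside the set $\{w\ne0\}$, with $Y=\partial_{z_1}$ and $\tilde y=\tilde y(x_1)+z_n$. Fix a cutoff $\chi\ge0$ that is supported in $(-b,b)^n$ and equals one near $0$.

Given $j$, the arc $\Gamma=\phi_{[0,j]}(x_1)$ meets $[-b,b]^n$ in finitely many segments. On them $z_2$ takes finitely many values $c_l$. Choose a smooth function $\beta$ with
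$$\beta(c_l)=0,\qquad\beta'(c_l)=-1,\qquad\|\beta\|_{C^1}\le C,$$
where $C$ is independent of $j$. A sum of disjointly supported rescalings of one bump will do. Set
$$Z=\eta\,\chi\,\beta(z_2)\,\partial_{z_2},\qquad\hat g=\tilde g+Zw^\top/|w|^2.$$
For some $\eta>0$ independent of $j$, we have $\|\hat g-g\|_{C^1}\le\epsilon$. Since $Z\tilde y=0$, the columns of $\hat g$ annihilate $\tilde y$. Hence (9) applies to $\hat gw=Y+Z$. On $\Gamma$ we have $Z=0$ and ${\rm div}_\pi Z=-\eta\chi$. Therefore
$$M^{-2}\le\mathcal J_j(x_1)\exp\Big(-\eta\int_0^j\chi(\phi_tx_1)\,dt\Big)\quad\text{for every }j.$$
By recurrence the integral tends to infinity, while $\mathcal J_j(x_1)$ is bounded along a subsequence. This is a contradiction. ∎

## 4. Robust mass transportation of nonholonomic systems

### 4.1. Control by dispersion

We now turn to the opposite situation.

**Assumption H3.** The manifold $\mathcal X$ is closed, and the $g_i$ together with their iterated Lie brackets span every tangent space.

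With $r=\rho/\pi$, consider the feedback of order two
$$u_i=u_{*i}(x)-g_i\ln r+\delta\,a_i(x)\frac{\Lambda r}{r},\qquad i=1,\dots,m.\tag{10}$$
For $\delta=0$ it has the form used in [1], with damping $R=gg^\top$. As in [4], division by the density keeps the closed loop linear. For any plant $(\tilde f,\tilde g)$, and as long as $r>0$, the continuity equation is exactly
$$\partial_tr=\tilde Lr,\qquad\tilde L=(\tilde f+\tilde gu_*)^*+\sum_i\tilde g_i^*(-g_i+\delta a_i\Lambda).\tag{11}$$

**Theorem 2.** *Assume H3. For every smooth drift $f$ and smooth positive target $\pi$, there are smooth maps $u_*,a:\mathcal X\to\mathbb R^m$, integers $s,\ell$, and constants $c,C,\lambda,\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$.*

1. *The feedback (10) is robustly stabilizing, with margin $\epsilon=c\delta$, overshoot $M=C$ and rate $\lambda$.*
2. *Let $(\tilde f,\tilde g)$ be any smooth plant with $\epsilon:=\|\tilde f-f\|_{C^\ell}+\|\tilde g-g\|_{C^\ell}\le c\delta$. The closed loop has a positive stationary density $\tilde\pi$ with $\|\tilde\pi-\pi\|_{C^3}\le C\epsilon$. Every initial density $\rho_0=\pi r_0$ with $\min r_0>C\delta\|r_0\|_{s+3}$ has a global positive classical solution, and*
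$${\rm KL}(\rho_t\|\tilde\pi)\le C(\max r_0)\,e^{-2\lambda t}\,{\rm KL}(\rho_0\|\tilde\pi).$$

Every smooth positive initial density satisfies the condition in part 2 once $\delta$ is small. In this sense the stabilization is semiglobal.

**Corollary 1.** *Under H3, the least order of a robustly stabilizing local feedback is one if $m=n$, and two if $m<n$.*

*Proof.* Part 3 of Theorem 1, whose proof does not use $m<n$, excludes effective order zero. If $m<n$, part 1 excludes effective order one, and Theorem 2 gives order two. If $m=n$, take $\delta=0$ in (10). For small $\Delta$,
$$\langle L_\Delta h,h\rangle=-\sum_i\langle g_ih,\tilde g_ih\rangle\le-c\|\nabla h\|^2.$$
The loop is uniformly parabolic, and the Poincaré inequality gives the decay. ∎

### 4.2. Proof of Theorem 2

Write $D(h)=\sum_i\|g_ih\|^2$. We construct a norm in which the nominal loop dissipates a full derivative, so that it can absorb the error terms. The analytic facts we need are Theorems A1 and A2 of the Appendix.

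*Step 1: the input $u_*$.* As in [10], solve $\sum_ig_i^*g_i\varphi=f^*1$ using Theorem A1, and set $u_{*i}=-g_i\varphi$. Then $V^*1=0$, so $V$ is skew-adjoint. The nominal operator is $L^0+\delta P$, where
$$L^0=-V-\sum_ig_i^*g_i,\qquad P=X^*\Lambda,\qquad X=\sum_ia_ig_i.$$

*Step 2: the field $X$.* On $T^*\mathcal X$ let $p_i=\xi(g_i)$ and $p=\sum_ia_ip_i$, and let $H_p$ be the Hamiltonian vector field of $p$. The covectors that the actuators do not see form the set
$$\mathcal C=\{(x,\xi):\xi\ne0,\ p_1=\dots=p_m=0\}.$$
We claim that $a$ can be chosen so that no orbit of $H_p$ stays in $\mathcal C$ during an open time interval. This is a form of the genericity of nonsingular controls due to Sontag and Coron [11, 12]. We give a direct proof.

For a word $I$, define $g_{(i,I)}=[g_i,g_I]$ and $p_I=\xi(g_I)$, so that $H_{p_i}p_I=p_{(i,I)}$. By compactness, the $g_I$ up to some fixed length span every tangent space. Let $W_a=\sum_ia_iH_{p_i}$, which equals $H_p$ on $\mathcal C$.

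Suppose that an orbit stays in $\mathcal C$. Take a shortest word $(i,I)$ such that $p_{(i,I)}$ is not identically zero on the orbit. Then $I$ is nonempty and $p_I$ vanishes on the orbit. Hence at some point $(x,\xi)$,
$$p_{(i,I)}\ne0,\qquad W_a^jp_I=0\quad(j=1,\dots,2n).\tag{12}$$
By homogeneity we may take $|\xi|=1$. For $j\ge2$,
$$W_a^jp_I=\sum_l(X^{j-1}a_l)\,p_{(l,I)}+\text{terms depending on the }(j-2)\text{-jet of }a,$$
and for $j=1$ only the sum is present.

Assume $X(x)\ne0$, and choose a function $\zeta$ with $\zeta(x)=0$ and $X\zeta(x)=1$. Varying $a_i$ in the direction $\zeta^{j-1}$ leaves the first $j-1$ equations of (12) unchanged. It changes the $j$-th at the nonzero rate $(j-1)!\,p_{(i,I)}$. The $2n$ equations are therefore independent as functions of the jet of $a$ at $x$.

Let $\mathcal A$ be a finite-dimensional space of smooth maps $\mathcal X\to\mathbb R^m$ that contains the constants and realizes every $(2n-1)$-jet at every point. Restrict $a$ to a neighborhood of $(1,0,\dots,0)$ in $\mathcal A$, so that $X$ never vanishes. The triples $(a,x,\xi)$ with $|\xi|=1$ that satisfy (12) form a manifold of dimension $\dim\mathcal A+(2n-1)-2n$. Its projection to $\mathcal A$ is a null set. Only finitely many words occur, so almost every such $a$ has the claimed property.

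*Step 3: a weighted norm.* Let $\Phi_t$ be the flow of $H_p$, which is linear on the fibers, and let $\omega=\sum_ip_i^2/|\xi|^2$. By Step 2 and compactness, $\bar\omega:=\int_0^1\omega\circ\Phi_t\,dt\ge c_0>0$. Set
$$q=\max\omega-\int_0^1(1-t)\,\omega\circ\Phi_t\,dt.$$
This function is nonnegative, even in $\xi$ and homogeneous of degree zero. Integration by parts gives $H_pq=\omega-\bar\omega$. Thus
$$H_pq\le-c_0\quad\text{on }\mathcal C.\tag{13}$$

We use $q$ as an exponential weight, following the method of Doi [13]. Fix an integer $s\ge0$ and a smooth $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
$$Q=\vartheta\,{\rm Op}\big(\chi(\tau|\xi|)\,|\xi|^se^{Nq}\big),\qquad S=I+Q^*Q.$$
If $s=0$, we take $\vartheta=1$ and will choose $\tau$ small. If $s\ge1$, we take $\tau=1$ and will choose $\vartheta$ small. The operator $S$ is real, self-adjoint and elliptic, and $\langle Sh,h\rangle$ is equivalent to $\|h\|_s^2$. Its principal symbol is $\varsigma=1+e^{2Nq}$ if $s=0$, and $\varsigma=\vartheta^2|\xi|^{2s}e^{2Nq}$ if $s\ge1$.

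The principal symbol of $P$ is $-ip|\xi|^2$. So $P+P^*$ has order two, with some real principal symbol $e$. The operator $SP+P^*S=[S,P]+(P+P^*)S$ has order $2s+2$ and principal symbol
$$|\xi|^2H_p\varsigma+pH_{|\xi|^2}\varsigma+e\varsigma.\tag{14}$$
On $\mathcal C$ we have $p=0$, and (13) gives $H_p\varsigma\le(Cs-Nc_0)\varsigma$. Fix $N$, independently of $\tau$ and $\vartheta$, so that (14) is negative on $\mathcal C$.

*Step 4: the nominal estimate.* Let $h$ be smooth with mean zero. We first show that the weight preserves the damping:
$$\langle SL^0h,h\rangle\le-c\big(D(Qh)+\|h\|_s^2\big).\tag{15}$$
We have $\langle L^0h,h\rangle=-D(h)$. Using the skew-adjointness of $V$ and the identity
$$Qg_i^*g_i=g_i^*g_iQ+g_i^*[Q,g_i]+g_i[Q,g_i^*]+[[Q,g_i^*],g_i],$$
we also obtain
$$\langle QL^0h,Qh\rangle=-D(Qh)+\sum_i\langle E_ih,g_iQh\rangle+\langle E_0h,Qh\rangle.$$
Each of $E_0,\dots,E_m$ is a sum of single and double commutators of $Q$ with first-order operators, multiplied by smooth functions. So each has order $s$.

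Let $s=0$, and let $\gamma$ be the exponent in Theorem A1. The symbol of $Q$ is bounded in $S^0_{1,0}$ and supported in $|\xi|\ge1/\tau$. It is therefore $O(\tau^\gamma)$ in $S^\gamma_{1,0}$. Hence $Q$ and the $E_i$ are $O(\tau^\gamma)$ as maps $H^\gamma\to L^2$, and
$$\langle SL^0h,h\rangle\le-D(h)-\tfrac12D(Qh)+C\tau^{2\gamma}\|h\|_\gamma^2.$$
Since $\|h\|_\gamma^2\le CD(h)$, (15) holds for small $\tau$.

Let $s\ge1$ and write $Q=\vartheta Q_0$. Then
$$\langle SL^0h,h\rangle\le-D(h)+\vartheta^2\big(-\tfrac12D(Q_0h)+C_1\|h\|_s^2\big).$$
Ellipticity of $Q_0$ and Theorem A1 give $\|h\|_{s+\gamma}^2\le C(D(Q_0h)+\|h\|_s^2)$. By interpolation,
$$(C_1+1)\|h\|_s^2\le\tfrac14D(Q_0h)+C\|h\|^2.$$
Since $\|h\|^2\le CD(h)$, (15) holds for small $\vartheta$.

The operator $S$ is now fixed. The principal symbol of $\sum_iQ^*g_i^*g_iQ$ is positive off $\mathcal C$, and (14) is negative on $\mathcal C$. For large $C_2$, the operator $SP+P^*S-C_2\sum_iQ^*g_i^*g_iQ$ therefore has negative principal symbol everywhere. Gårding's inequality yields
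$$\langle SPh,h\rangle\le-c\|h\|_{s+1}^2+C\big(D(Qh)+\|h\|_s^2\big).$$
Combining this with (15), we get, for all sufficiently small $\delta\ge0$,
$$\langle S(L^0+\delta P)h,h\rangle\le-c\|h\|_s^2-c\delta\|h\|_{s+1}^2.\tag{16}$$

*Step 5: part 1.* Take $s=0$. With $Y=\sum_ia_i\Delta_i$,
$$L_\Delta-(L^0+\delta P)=-\sum_i\Delta_i^*g_i+\delta Y^*\Lambda.$$
The first term contributes at most $C\|\Delta\|_{C^0}\|h\|_1^2$ to $\langle SL_\Delta h,h\rangle$. The second has order three, but its leading part is skew. To use this, take a partition of unity and write $\Lambda=\sum_jZ_j^*Z_j$, with finitely many vector fields $Z_j$ spanning every tangent space. Then
$$\langle SY^*\Lambda h,h\rangle=\sum_j\langle Z_jh,YSZ_jh\rangle+\sum_j\big\langle Z_jh,[Z_j,Y]Sh+Y[Z_j,S]h\big\rangle.$$
The second sum is at most $C\|Y\|_{C^1}\|h\|_1^2$. For the first, note that
$$2\langle z,YSz\rangle=\big\langle z,([Y,S]-S\,{\rm div}_\pi Y)z\big\rangle.$$
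Write $Y=\sum_j\varphi_jZ_j$ with $\|\varphi_j\|_{C^1}\le C\|Y\|_{C^1}$. The identity $[\varphi Z,S]=\varphi[Z,S]+[\varphi,SZ]+S(Z\varphi)$ and Theorem A2(c) show that $[Y,S]$ has norm at most $C\|Y\|_{C^1}$ on $L^2$.

The total error is thus at most $C\|\Delta\|_{C^1}\|h\|_1^2$. If $\|\Delta\|_{C^1}\le c\delta$ with $c$ small, (16) absorbs it, and $\langle SL_\Delta h,h\rangle\le-\lambda\langle Sh,h\rangle$. The operator $L_\Delta$ maps into mean-zero functions. Galerkin's method on that subspace, in the inner product $\langle S\cdot,\cdot\rangle$, gives a solution with $\|h(t)\|\le Ce^{-\lambda t}\|h_0\|$.

*Step 6: part 2.* Fix an integer $s>n/2+3$, and let $G=\tilde L-L^0-\delta P$. Its third-order symbol is imaginary, so $SG+G^*S$ has order $2s+2$. This operator depends linearly and continuously on $(\tilde f-f,\tilde g-g)\in C^\infty$, uniformly for $\delta\le1$. For some $\ell$, which we take at least $s+1$, it follows that $|\langle SGh,h\rangle|\le C\epsilon\|h\|_{s+1}^2$. The same holds with $0$ in place of $s$.

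When $\epsilon\le c\delta$, (16) again absorbs the error. For mean-zero $h_0$ and $F$, Galerkin's method then solves $\partial_th=\tilde Lh+F$ with
$$\|h(t)\|_s\le Ce^{-\lambda t}\|h_0\|_s+C\sup_{t'\le t}\|F(t')\|_s.\tag{17}$$
These solutions are classical. They also obey the estimate with $s=0$, and so are unique in this class.

The solution of (11) with initial value $1$ has the form $1+h$, with $F=\tilde L1=O(\epsilon)$ in $H^s$. It stays within $C\epsilon$ of $1$. Apply (17) to $r(t+t')-r(t)$. This shows that it converges to a stationary solution $\tilde r$ with $\|\tilde r-1\|_s\le C\epsilon$. We may assume $\frac12\le\tilde r\le2$, and we put $\tilde\pi=\pi\tilde r$.

To prove positivity, let $r$ solve (11) and let $r^0$ solve $\partial_tr^0=L^0r^0$, both with initial value $r_0$. The maximum principle gives $r^0\ge\min r_0$. Estimate (16), with $\delta=0$ and index $s+3$, gives $\|r^0(t)\|_{s+3}\le C\|r_0\|_{s+3}$. Apply (17) to $r-r^0$, with $F=(\tilde L-L^0)r^0$. Sobolev embedding gives
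$$r(t)\ge\min r_0-C\delta\|r_0\|_{s+3}>0.$$
Finally, the $L^2$ decay of $r-\tilde r$ gives the KL estimate, because
$${\rm KL}(\rho_t\|\tilde\pi)\le2\|r(t)-\tilde r\|^2,\qquad{\rm KL}(\rho_0\|\tilde\pi)\ge\frac{\|r_0-\tilde r\|^2}{4\max r_0}.\qquad∎$$

## 5. Linear systems

### 5.1. Nonexistence of robust local feedback

Consider $\dot x=Ax+Bu$ on $\mathbb R^n$, with ${\rm rank}\,B=m<n$.

**Corollary 2.** *Let $\pi$ be any smooth positive target. Consider a local feedback of effective order $k$ for which $V$ and the $K_\alpha$ are $\pi$-integrable.*

1. *The feedback is not robustly stabilizing.*
2. *Let $m=1$ and $k\ge1$. The constant input vectors $\tilde b\ne0$ for which the loop is well posed lie on at most $k$ lines through the origin. If $k$ is odd, they lie on at most one.*

*Proof.* For part 1, apply Theorem 1 with $y=\xi^\top x$, where $\xi\ne0$ and $B^\top\xi=0$.

For part 2, first let $k$ be odd. For two independent vectors $\tilde b$, the numbers $\tilde b^\top\xi$ have opposite signs on an open set of $\xi$. If both loops were well posed, (8) would force $\kappa$ to vanish on that set, and hence identically.

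Now let $k$ be even, let the loop for $\tilde b$ be well posed, and let $\tilde b^\top\xi=0$. By Steps 2 and 3 of Section 3.2, almost every point is recurrent for $Y=\pm\kappa(x,\xi)\tilde b$. Nonconstant orbits of this field move monotonically along lines, so $\kappa(\cdot,\xi)\equiv0$. Thus the linear form $\tilde b^\top\xi$ divides $\kappa(x,\cdot)$ for every $x$. A nonzero polynomial of degree $k$ has at most $k$ nonproportional linear factors. ∎

### 5.2. Gaussian targets and the width of the filter

Let $(A,B)$ be controllable, and let the target be a Gaussian that is assignable in the sense of [1, Corollary 2]. In coordinates where $\pi=\mathscr N(0,I)$, this means that $J=A+B\Theta+\frac12BB^\top$ is skew-symmetric for some $\Theta$. Put $u_*=(\Theta+\frac12B^\top)x$, so that $V=Jx$, and consider
$$u=u_*-\tfrac12B^\top\nabla\ln\big((1+\sigma^2\Lambda)^{-1}r\big),\qquad r=\rho/\pi.\tag{18}$$
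For $\sigma=0$ this is the controller of [1]. For $\sigma>0$ it smooths the density ratio at length scale $\sigma$. Its loop is (4) with $\mathcal K=-\frac12B^\top\nabla(1+\sigma^2\Lambda)^{-1}$.

Let $\nu\ge1$ be the least integer with ${\rm rank}[B,AB,\dots,A^\nu B]=n$. Let $M(\epsilon,\sigma)$ be the supremum of $\|e^{tL_\Delta}\|$ on mean-zero functions, over $t\ge0$ and constant matrices with $\|\Delta\|\le\epsilon$.

**Theorem 3.** *There are $c,C,\epsilon_0>0$, depending only on $J$ and $B$, such that for $0<\epsilon\le\epsilon_0$ and $0<\sigma\le1$,*
$$c\,\frac{\epsilon^{2+1/\nu}}{\sigma^2}\le\ln M(\epsilon,\sigma)\le C\,\frac{\epsilon^{2+1/\nu}}{\sigma^2}.$$
*Moreover, $\ln\|e^{tL_\Delta}\|\le C\epsilon^{2+1/\nu}\sigma^{-2}-c\lfloor t\rfloor$ for all such $\Delta$.*

*Proof.* On Hermite polynomials of degree $d\ge1$ we have $\Lambda=d$, and
$$L_\Delta=\sum_{j,l}F_{jl}\partial_j^*\partial_l,\qquad F=J-\chi_d(B+\Delta)B^\top,\qquad\chi_d=\frac1{2(1+\sigma^2d)}.$$
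On this space $e^{tL_\Delta}$ is the $d$-th symmetric tensor power of $e^{tF}$, so its norm is $\|e^{tF}\|^d$. This reduction is the one used in [14]. Note that $\frac14\le d\chi_d\le\frac1{2\sigma^2}$, and that the upper bound is approached as $d\to\infty$.

Let $\dot z=Fz$, and write $\chi=\chi_d$. Then
$$\frac{d}{dt}|z|^2=-2\chi\big(|B^\top z|^2+\Delta^\top z\cdot B^\top z\big)\le-\chi|B^\top z|^2+\chi\epsilon^2|z|^2.\tag{19}$$
The integer $\nu$ is the same for $(J,B)$ as for $(A,B)$. Taylor expansion to degree $\nu$ and equivalence of norms on polynomials give the classical bound [15]
$$\int_0^\tau|B^\top e^{tJ}z_0|^2dt\ge c\tau^{2\nu+1}|z_0|^2,\qquad\tau\le1.$$
By Duhamel's formula, $B^\top e^{tJ}z_0-B^\top z$ is a convolution of $B^\top z$ with a bounded kernel. So the same bound holds for $B^\top z$, with a smaller $c$. Integrating (19),
$$|z(\tau)|^2\le\big(1-c\chi\tau^{2\nu+1}+C\chi\epsilon^2\tau\big)|z_0|^2.$$
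For small $\epsilon_0$, the choice $\tau=1$ gives $\|e^F\|\le e^{-c\chi}$. The choice $\tau=C'\epsilon^{1/\nu}$, with $C'$ large, gives $\|e^{\tau F}\|\le1$. Over any time shorter than this $\tau$, (19) bounds the growth of $|z|^2$ by $e^{\chi\epsilon^2\tau}$. Hence
$$\ln\|e^{tF}\|\le\chi\big(C\epsilon^{2+1/\nu}-c\lfloor t\rfloor\big).$$
Multiplying by $d$ gives both upper bounds.

For the lower bound, choose a unit vector $z_0$ with $B^\top J^jz_0=0$ for $j<\nu$. Then $v=B^\top J^\nu z_0/\nu!$ is nonzero. Take $\Delta=-\epsilon z_0v^\top/|v|$. Since $F^jz_0=J^jz_0$ for $j\le\nu$, we have, uniformly in $\chi$,
$$B^\top z=t^\nu v+O(t^{\nu+1}),\qquad\Delta^\top z=-\epsilon\big(v/|v|+O(t)\big).$$
The identity in (19) now gives $\frac d{dt}|z|^2\ge c\chi\epsilon t^\nu$ for $t\le c\epsilon^{1/\nu}$. At the end of this interval, $\ln\|e^{tF}\|\ge c\chi\epsilon^{2+1/\nu}$. Multiply by $d$ and let $d\to\infty$. ∎

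**Remark 1.** At a fixed overshoot and for small $\sigma$, the filter (18) tolerates misalignments of exact order $\sigma^{2\nu/(2\nu+1)}$. For the double integrator this is $\sigma^{2/3}$. Theorem 3 is sharp for this filter. It is not a lower bound over all nonlocal controllers.

**Remark 2.** Locality cannot be dropped from Corollary 2. The Hermite expansion shows that $\mathcal K$, $\partial_j\mathcal K$ and $x_j\mathcal K=(\partial_j+\partial_j^*)\mathcal K$ have norm $O(\sigma^{-2})$. For nonconstant $\Delta$, the term $\sum_i\Delta_i^*\mathcal K_i$ is thus a bounded perturbation of norm $O(\sigma^{-2}\|\Delta\|_{C^1})$. Hence (18) satisfies the estimate in Definition 1 for each fixed $0<\sigma\le1$.

## 6. Examples

### 6.1. The kinetic model and the 3D system

In both of these examples from [1], the first coordinate is a first integral of the input fields. By Theorem 1, no local feedback satisfying H2 stabilizes them robustly.

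For the double integrator, the failure of gradient feedback can be seen without linearization. Apply (18) with $\sigma=0$ and $B=b$ to the plant (3), where $\tilde b$ is not parallel to $b$. A centered Gaussian ensemble stays Gaussian, with covariance
$$\dot P=FP+PF^\top+\tfrac12(\tilde bb^\top+b\tilde b^\top),\qquad F=J-\tfrac12\tilde bb^\top.$$
The constant term is indefinite. The solution with $P(0)=0$ therefore has a negative eigenvalue at some small positive time. By continuity, so does the solution with $P(0)=\eta I$ for small $\eta>0$. The latter ensemble becomes singular in finite time, and its KL-divergence tends to infinity.

### 6.2. Unicycle with a heading bias

Let $e_\theta=(\cos\theta,\sin\theta)^\top$, and consider
$$\dot x=u_1e_{\theta+\epsilon},\qquad\dot\theta=u_2,$$
where the bias $\epsilon$ is unknown. We take targets with uniform heading. The controller of [1] is then
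$$u_1=-e_\theta\cdot\nabla_x\ln r,\qquad u_2=-\partial_\theta\ln r.\tag{20}$$
The definitions of Section 2 and the proof of (8) carry over unchanged to $\mathbb R^2\times S^1$. If $\sin\epsilon\ne0$, the product $(\xi\cdot e_\theta)(\xi\cdot e_{\theta+\epsilon})$ takes negative values, so the loop is ill posed. Gaussian smoothing of the density, the basis of the implementation in [1], does not restore stability.

**Proposition 2.** *On $\mathbb T^2\times S^1$ with the uniform target, replace $r$ in (20) by its convolution with a periodized Gaussian of width $\sigma$. For every $\sigma>0$ and every $\epsilon$ with $\sin\epsilon\ne0$, the linearized loop has a smooth exponentially growing mode.*

*Proof.* On functions $e^{i\xi\cdot x}\varphi(\theta)$, the generator is $-e^{-\sigma^2|\xi|^2/2}H\Gamma^2$, where
$$H=-\partial_\theta^2+(\xi\cdot e_\theta)(\xi\cdot e_{\theta+\epsilon}),\qquad\Gamma=e^{\sigma^2\partial_\theta^2/4}.$$
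For large $\xi$ in a fixed lattice direction, the quadratic form of $H$ is negative on some trigonometric polynomial. Such polynomials lie in the range of $\Gamma$. The compact self-adjoint operator $\Gamma H\Gamma$ therefore has an eigenvector $\psi$ with eigenvalue $-\mu<0$. Then $\varphi=H\Gamma\psi$ is smooth and nonzero, and $-H\Gamma^2\varphi=\mu\varphi$. ∎

A dispersive term, in contrast, tolerates any bias bounded away from a right angle.

**Proposition 3.** *On $\mathbb R^2\times S^1$, let the target be standard Gaussian in $x$ and uniform in $\theta$. Add $\delta\Lambda_xr/r$ to $u_2$ in (20), where $\delta>0$ and $\Lambda_x=-\nabla_x\cdot\nabla_x+x\cdot\nabla_x$. If $\delta\cos\epsilon\ge6$, every mean-zero $h_0\in L^2(\pi)$ has a solution of the linearized loop with*
$$\|h(t)\|\le1.1\,e^{-t\cos\epsilon/5}\|h_0\|.$$

*Proof.* Decompose $h$ by its Hermite degree $d$ in $x$. For $d=0$ the loop is the heat equation on the circle, which decays at rate one.

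Let $d\ge1$. For a matrix $F$, write $\widehat F=\sum_{j,l}F_{jl}\partial_j^*\partial_l$, so that $\|\widehat F\|\le d\|F\|$ on this level. With primes denoting $\theta$-derivatives, the loop is the parabolic system
$$\partial_th=h''-\delta d\,h'-\widehat Fh,\qquad F=e_{\theta+\epsilon}e_\theta^\top.$$
We have $F+F^\top=(\cos\epsilon)I+G$, where
$$G=\begin{bmatrix}\cos(2\theta+\epsilon)&\sin(2\theta+\epsilon)\\ \sin(2\theta+\epsilon)&-\cos(2\theta+\epsilon)\end{bmatrix}.$$
Set $W=I-\widehat{G'}/(4\delta d)$. Then $\delta d\,W'=\widehat G$, $\|W-I\|\le1/(2\delta)$ and $\|W''\|\le2/\delta$. After integration by parts the terms containing $\widehat G$ cancel, and
$$\frac d{dt}\langle Wh,h\rangle=-2\langle Wh',h'\rangle+\langle W''h,h\rangle-d\cos\epsilon\,\|h\|^2-2\langle(W-I)h,\widehat Fh\rangle.$$
The right side is at most $-d(\cos\epsilon-3/\delta)\|h\|^2\le-\frac12\cos\epsilon\,\|h\|^2$. Since $\frac{11}{12}\le W\le\frac{13}{12}$, the estimate holds on each level. Summing over $d$ completes the proof. ∎

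## 7. Conclusion

The robustness of local density feedback depends on the geometry of the input fields. In the sense of Definition 1, on a closed manifold, the least order is one under full actuation and two for underactuated bracket-generating systems. Under H1 and H2 no order suffices. This last case includes the underactuated linear systems that [1] stabilizes exponentially when the model is exact.

The obstruction does not cover controllers with memory, nonsmooth laws, injected noise or weaker notions of convergence. For several inputs and even order, it uses state-dependent errors and uniform constants. We leave open whether constant errors suffice in that case, and what happens for systems satisfying neither H1 nor H3.

## 8. Appendix

**Theorem A1** (Hörmander [16]). *Under H3, the operator $\sum_ig_i^*g_i$ is hypoelliptic, and $\|h\|_\gamma^2\le C(D(h)+\|h\|^2)$ for some $\gamma\in(0,1]$.*

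Since $\mathcal X$ is connected, $D$ vanishes only on constants. Rellich's theorem then gives $\|h\|_\gamma^2\le CD(h)$ for mean-zero $h$. Consequently $\sum_ig_i^*g_i\varphi=\psi$ has a smooth solution for every smooth mean-zero $\psi$.

**Theorem A2** (see [17]; part (c) is due to Calderón and to Coifman and Meyer). *On a closed manifold, let ${\rm Op}$ be the standard quantization defined by a fixed atlas. Let $A_1,A_2$ be scalar pseudodifferential operators of type $(1,0)$, with orders $m_1,m_2$ and principal symbols $a_1,a_2$.*

*(a) $A_1$ maps $H^{s+m_1}$ to $H^s$. The commutator $[A_1,A_2]$ has order $m_1+m_2-1$ and principal symbol $-iH_{a_1}a_2$. The corresponding bounds depend on finitely many symbol seminorms.*

*(b) If $m_1=2s+2$ and $a_1\le-2c|\xi|^{2s+2}$ for large $|\xi|$, then ${\rm Re}\langle A_1h,h\rangle\le-c'\|h\|_{s+1}^2+C\|h\|_s^2$ for some $c',C>0$.*

*(c) If $m_1=1$, then $\|[A_1,\varphi]\|_{L^2\to L^2}\le C\|\varphi\|_{C^1}$ for every smooth function $\varphi$.*

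*Proof of Proposition 1.* Let $e^\eta=\rho^\eta/\pi-1$. The KL-divergence equals $\int\Phi(e^\eta)\,d\pi$, where $\Phi(e)=(1+e)\ln(1+e)-e$ is positive for $e\neq0$ and $\Phi(e)\sim e^2/2$ near zero.

Work on a large ball, or on all of $\mathcal X$ if it is closed. All estimates below are uniform in $t$. Since $e^\eta$ is bounded there, the KL bound gives $\|e^\eta\|_{L^2}=O(\eta)$. Interpolation with the $C^{2k+1}$ bound gives $e^\eta\to0$ in $C^k$, and
$$\|e^\eta\|_{H^k}=O\big(\eta^{(k+1)/(2k+1)}\big)=o(\eta^{1/2}).$$
By Taylor's formula, the flux is therefore
$$\rho^\eta\big(V+\tilde g(U[\rho^\eta]-u_*)\big)=\pi\big(V+e^\eta V+\tilde g\,\mathcal Ke^\eta\big)+o(\eta)\quad\text{in }L^1_{\rm loc}.$$
In particular, $t\mapsto\langle e^\eta/\eta,\varphi\rangle$ is Lipschitz uniformly in $\eta$, for each $\varphi\in C_c^\infty$. Along a subsequence, $e^\eta(t)/\eta$ converges weakly in $L^2_{\rm loc}$ for every $t$, and the limit $h$ satisfies (5). Divide the KL bound by $\eta^2/2$ and use weak lower semicontinuity on each ball. This gives $\|h(t)\|\le M(t)\|h_0\|$. ∎
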